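# Hidden Convexity in Short-and-Sparse Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Kuo, Zhang, Lau and Wright on *Short-and-Sparse (SaS) deconvolution*: on a union of subspaces, every local minimizer of their nonconvex objective lies within $O(\max\{\mu,1/p_0\})$ of a signed shift of the length-$p_0$ kernel, where $\mu$ is its shift coherence. The proof covers their full range of sparsity rates. It rests on the fact that the expected objective is a concave function of the *squared* correlations with the shifts. One test direction then excludes all mixtures of shifts, and one concentration bound transfers the result to the data. We also give a short proof of their exact recovery theorem.

## 1 Introduction

A neural recording or a micrograph often consists of one short pattern repeated at a few unknown places. Such data take the form $y=a_0*x_0$, where $a_0$ is the pattern and the sparse vector $x_0$ holds its positions and amplitudes. The pair $(\alpha s_\ell[a_0],\alpha^{-1}s_{-\ell}[x_0])$ gives the same data for every cyclic shift $s_\ell$ and every $\alpha\neq0$.

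**Problem 1.1 (SaS deconvolution).** From $y=a_0*x_0\in\mathbb R^n$, determine $a_0\in\mathbb R^{p_0}$ and the sparse vector $x_0\in\mathbb R^n$ modulo this symmetry.

Kuo, Zhang, Lau and Wright [KZLW19] proved that a Lasso-type objective has no spurious local minimizers on the span of a few shifts of $a_0$. Their proof divides a neighborhood of each span into regions of negative curvature, large gradient and strong convexity. It analyzes each region for a nonsmooth objective, and then transfers the estimates to a smooth one.

In this paper, we examine only points that satisfy the optimality conditions. The first-order condition forces each large correlation to carry nearly the same weight in the gradient. This cancels all but one nonnegative term in the second-order condition, and that term is too large unless a single shift dominates.

**Organization of this paper.** Section 2 describes the model. Section 3 states the results and discusses earlier work. Section 4 and Appendices A–C prove the main theorem. Section 5 and Appendices D–E treat the algorithm, and are not needed for the main theorem. No result of [KZLW19] is used in the proofs.

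## 2 Formulation and Assumptions

### 2.1 The Objective on the Sphere

Let $p_0\ge2$ and $p=3p_0-2$. The kernel $a_0$ is supported on $\{0,\dots,p_0-1\}$, and vectors in $\mathbb R^p$ are indexed by $W=\{-p_0+1,\dots,2p_0-2\}$. The objective of [KZLW19], minimized over $a\in\mathbb S^{p-1}$, is
$$
\varphi_\rho(a)=\min_{x}\Big\{\tfrac12\|x\|^2-\langle a*x,y\rangle+\tfrac12\|y\|^2+\lambda\sum_j\rho(x_j)\Big\},\qquad \rho(t)=\sqrt{t^2+\delta^2}.
$$

For $|\ell|\le2p_0-2$, let $u_\ell\in\mathbb R^p$ be the restriction of $s_\ell[a_0]$ to $W$. All other shifts vanish on $W$. We call $\ell$ *full* if $|\ell|<p_0$, in which case $u_\ell=s_\ell[a_0]$, and *truncated* otherwise.

### 2.2 Signal Model

**Incoherent kernel.** We assume $\|a_0\|=1$ and $|\langle a_0,s_\ell[a_0]\rangle|\le\mu$ for $\ell\ne0$.

**Random sparse signal.** We assume $x_{0j}=\omega_jg_j$, where the variables $\omega_j\sim\mathrm{Ber}(\theta)$ and $g_j\sim\mathcal N(0,1)$ are all independent.

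**Sparsity and coherence.** For a small numerical constant $c_2>0$, we assume
$$
\frac1{4p_0}\le\theta\le\frac{c_2}{(p_0\sqrt\mu+\sqrt{p_0})\log^2p_0}.\tag{2.1}
$$
Throughout,
$$
k=4\theta p_0\ge1,\qquad \lambda=\frac{0.1}{\sqrt{p_0\theta}}=\frac1{5\sqrt k},\qquad L=\log p_0,\qquad \Lambda=1+2\mu p_0 .
$$

## 3 Main Results: Geometry and Algorithms

### 3.1 Local Minimizers of $\varphi_\rho$

For a set $\tau$ of full indices, let $\mathcal S_\tau=\operatorname{span}\{u_\ell:\ell\in\tau\}$. Define the union of subspaces and its widening by
$$
\Sigma_k=\bigcup_{|\tau|\le k}\mathcal S_\tau,\qquad
\Sigma_k^\gamma=\bigcup_{|\tau|\le k}\Big\{\sum_\ell\alpha_\ell u_\ell:\|\alpha_{\tau^c}\|\le\gamma\Big\},\qquad
\gamma=\frac{\min\{k^{-1/2},\Lambda^{-1/2}\}}{L^2}.
$$

**Theorem 3.1 (Main Geometric Theorem).** *There are numerical constants $c_2,C_0>0$ with the following property. Assume (2.1), $0<\delta\le\lambda/p_0$ and $n\ge C_0p_0^6\log^5p_0$. With probability at least $1-1/n$, every $\bar a$ that is either*

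1. *a local minimizer of $\varphi_\rho$ restricted to $\Sigma_k\cap\mathbb S^{p-1}$, or*
2. *a local minimizer of $\varphi_\rho$ on $\mathbb S^{p-1}$ that lies in $\Sigma_k^\gamma$,*

*satisfies, for some sign $\sigma$ and some $|\ell|<p_0$,*
$$
\|\bar a-\sigma s_\ell[a_0]\|\le\tfrac14(\mu+p_0^{-1})\le\tfrac12\max\{\mu,p_0^{-1}\}.\tag{3.1}
$$

**Proof.** See Section 4.3. ∎

This contains [KZLW19, Theorem 3.1] under either meaning of a local minimizer "over" $\Sigma_k$. That theorem also allows some rates $\theta<1/(4p_0)$, but then $\Sigma_k=\{0\}$ misses the sphere and there is nothing to prove. Our requirements on $n$, $\delta$ and the width $\gamma$ are no stronger than those used for [KZLW19, Theorem 4.1]. In particular, their sample size $Cp_0^5\theta^{-2}\log p_0$ is at least $Cc_2^{-2}p_0^6\log^5p_0$ by (2.1).

### 3.2 Exact Recovery

Write $P_{\mathbb S}z=z/\|z\|$, and let $\tilde u_\ell$ be the restriction of $s_\ell[a_0]$ to $\{0,\dots,p_0-1\}$. The following method is Algorithm 1 of [KZLW19].

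> **Minimization.** Let $b\in\mathbb R^p$ equal $y$ on $\{0,\dots,p_0-1\}$ and vanish elsewhere. Set $a\leftarrow-P_{\mathbb S}\nabla\varphi_\rho(P_{\mathbb S}b)$. Repeat $K_1$ times:
> $$a\leftarrow P_{\mathbb S}[a-t\mathsf g-t^2\mathsf v].$$
> Here $\mathsf g$ and $\mathsf H$ are the Riemannian gradient and Hessian of $\varphi_\rho$. If $\lambda_{\min}(\mathsf H)<-\eta_v$, then $\mathsf v$ is a corresponding unit eigenvector with $\langle\mathsf v,\mathsf g\rangle\ge0$. Otherwise $\mathsf v=0$. The step $t$ is the largest in $(0,0.1/(n\theta)]$ that lowers $\varphi_\rho$ by at least $\frac12t\|\mathsf g\|^2+\frac14t^4\eta_v\|\mathsf v\|^2$. Call the result $\bar a$.
>
> **Refinement.** Set $a\leftarrow\bar a$, $\lambda_0=10(p\theta+\log n)(\mu+1/p)$ and $J\leftarrow\{j:|\langle s_j[\bar a],y\rangle|>\lambda_0\}$. For $m=0,\dots,K_2-1$, with $\lambda_m=2^{-m}\lambda_0$, set
> $$x^+\leftarrow\arg\min_{x'}\tfrac12\|a*x'-y\|^2+\lambda_m\sum_{j\notin J}|x'_j|,$$
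> $$a\leftarrow P_{\mathbb S}\arg\min_{a'}\|a'*x^+-y\|^2,\qquad J\leftarrow\operatorname{supp}x^+.$$
> Return $(\hat a,\hat x)=(a,x^+)$.

**Theorem 3.2 (Main Algorithmic Theorem).** *There are numerical constants $c_3,C>0$ with the following property. In the setting of Theorem 3.1, assume also that $|\langle\tilde u_i,\tilde u_j\rangle|\le\mu$ for $i\neq j$, and that $(\mu+p_0^{-1})\log^2n\le c_3$. Let $\varepsilon_0\in(0,1)$, and take*
$$
\delta=\lambda/p_0,\qquad \eta_v=n\theta/(100p_0),\qquad K_1\ge n^C,\qquad K_2\ge C\log(n/\varepsilon_0).
$$
*With probability at least $1-C/(\theta p_0)$, there are a sign $\sigma$ and an index $|\ell|<p_0$ with*
$$
\|(\hat a,\hat x)-\sigma(s_\ell[a_0],s_{-\ell}[x_0])\|\le\varepsilon_0 .
$$

**Proof.** Combine Theorems 5.1 and 5.2. ∎

This is [KZLW19, Theorem 3.2], with the success probability given in their Theorem 5.1. The probability must depend on $\theta p_0$, because $b=0$ with probability at least $(1-\theta)^{2p_0-1}$.

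### 3.3 Relationship to the Literature

**Theory for SaS deconvolution.** The spherical formulation comes from [ZLK+17]. Both theorems above, the algorithm, the use of shift correlations as coordinates, and the view of the gradient as shrinking small correlations are due to [KZLW19]. Their Appendices C and D contain one-coordinate versions, for the $\ell^1$ penalty, of our Gaussian formulas. The sequel [LQK+20] develops practical algorithms. We know of no other proof of their theorems.

**Hidden convexity and critical points.** Voss, Belkin and Rademacher [VBR14, BRV14] used convexity in squared coordinates to classify maxima on the sphere when the hidden directions are orthonormal. We apply their idea to an overcomplete family of shifts and a nonseparable function. Conditioning on a Bernoulli support is standard in dictionary learning [SQW15]. Deriving a scalar equation for each correlation at a critical point follows the $\ell^4$ analyses of [ZKW18, QZL+19].

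**Other ingredients.** We handle dependent samples by Hoeffding's averaging device [Hoe63]. Monotonicity of the power step is from [JNRS10], and curvilinear search is from [Gol80]. Appendix E follows the outline of [KZLW19], including the primal–dual witness argument for the Lasso [Wai09].

**What is simplified.** The original proof of the geometric theorem occupies Appendices A–F and I of [KZLW19]. The four steps of our Appendix B.1 replace its regional lemmas and its monotonicity lemma. We work with $\rho$ directly, so no comparison with a nonsmooth objective is needed. One application of the Vapnik–Chervonenkis inequality replaces three net arguments.

### 3.4 Notations

Unmarked norms are Euclidean or spectral. We write $A\lesssim B$ if $A\le CB$ for a numerical constant $C$ that does not depend on $c_2,c_3$. We write $A\ll B$ if $A\le cB$, where $c\to0$ as $c_2,c_3\to0$, uniformly in all other parameters. We use finitely many such relations, so $c_2$ and $c_3$ can be fixed at the end. The constant $c_3$ enters only in Appendix E. The letter $g$ denotes a standard normal variable. We also set
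$$
N=4p_0-3,\qquad \eta=\frac{\lambda}{4L},\qquad K=\frac2{\eta^2}=800kL^2,\qquad \varepsilon=\frac1{50p_0}.
$$

## 4 Geometry of $\varphi_\rho$ in Squared Correlations

The hypotheses of Theorem 3.1 are in force from here on.

### 4.1 Shifts and Large Correlations

There are $N$ vectors $u_\ell$. If $i$ is full and $\ell\ne i$, then $|\langle u_i,u_\ell\rangle|\le\mu$. The Gram matrix of the unrestricted shifts has unit diagonal. Each row has at most $2p_0$ other nonzero entries, each of size at most $\mu$. Restriction does not increase norms, so Gershgorin's theorem gives, for every index set $T$,
$$
\begin{aligned}
\Big\|\sum_\ell\alpha_\ell u_\ell\Big\|^2&\le\min\big\{\Lambda\|\alpha\|^2,\ \|\alpha\|^2+\mu\|\alpha\|_1^2\big\},\\
\sum_{\ell\in T}\langle v,u_\ell\rangle^2&\le\min\{\Lambda,\ 1+\mu|T|\}\,\|v\|^2 .
\end{aligned}\tag{4.1}
$$

By (2.1), $k\theta\Lambda\le8c_2^2/L^4$. Since $\mu k\le2\theta\Lambda$, $p_0^{-1}\le4\theta$ and $N\theta\le k$, it follows that
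$$
\theta\Lambda+\mu K+p_0^{-1}\ll\eta^2=2/K,\qquad \theta\sqrt{N\Lambda}\ll1 .\tag{4.2}
$$
In particular, $p_0$ and $L$ may be assumed larger than any given constant.

For a unit vector $a$, define its correlations and the set of large ones:
$$
\beta_\ell=\langle a,u_\ell\rangle,\qquad T(a)=\{\ell:|\beta_\ell|>\eta\}.
$$
By (4.1), $|T(a)|\eta^2\le1+\mu|T(a)|$, and so $|T(a)|\le K$. We work in the region
$$
\mathcal R=\{a\in\mathbb S^{p-1}:\ \|\beta\|_\infty\ge\lambda/10,\ \text{and every }\ell\in T(a)\text{ is full}\}.
$$

### 4.2 Calculus of the Expected Objective

Let $Y_j=(y_{j+t})_{t\in W}=\sum_\ell x_{0,j+\ell}u_\ell$ be the $j$-th window of the data. The minimization over $x$ separates, which gives $\varphi_\rho=\frac12\|y\|^2-n\theta f$ with
$$
f(a)=\frac1{n\theta}\sum_{j}h(\langle a,Y_j\rangle),\qquad h(z)=\max_x\big\{xz-\tfrac12x^2-\lambda\rho(x)\big\}.
$$
We therefore study local *maximizers* of $f$.

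**A random threshold.** The maximizer $x=h'(z)$ solves $z=x+\lambda x/\sqrt{x^2+\delta^2}$. Hence
$$
h''(z)=\big(1+\lambda\delta^2(x^2+\delta^2)^{-3/2}\big)^{-1}.\tag{4.3}
$$
So $h$ is even and convex, its derivatives of order at least two are bounded, and $h''$ increases to $1$ as $|z|$ grows. We may therefore write
$$
h''(z)=\mathbb P[\xi\le|z|]
$$
for an auxiliary random variable $\xi\ge0$, independent of everything else.

**Convexity in the squares.** Given the support $\omega$, the variable $\langle a,Y_0\rangle$ is Gaussian with variance $V=\sum_\ell\omega_\ell\beta_\ell^2$. Thus
$$
F(a):=\mathbb Ef(a)=\theta^{-1}\,\mathbb E\,\psi(V),\qquad \psi(t)=\mathbb E\,h(\sqrt t\,g).
$$
Gaussian integration by parts gives $\psi'=q/2$, where
$$
q(t)=\mathbb E\,h''(\sqrt t\,g)=\mathbb P[\xi\le\sqrt t\,|g|].
$$
The function $q$ is increasing. So $\psi$ is convex, and $F$ is a convex function of the numbers $\beta_\ell^2$.

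**Gradient and Hessian.** Define weights $w_\ell=\mathbb E[q(V)\mid\omega_\ell=1]\in[0,1]$, and let $A=\sum_\ell w_\ell u_\ell u_\ell^{\top}$. By the chain rule,
$$
\nabla F(a)=Aa=\sum_\ell w_\ell\beta_\ell u_\ell,\qquad v^\top\nabla^2F(a)v=v^\top Av+R(v),\tag{4.4}
$$
where
$$
R(v)=\frac2\theta\,\mathbb E\Big[q'(V)\Big(\sum_\ell\omega_\ell\beta_\ell\langle v,u_\ell\rangle\Big)^2\Big].\tag{4.5}
$$
The integrand in (4.5) is nonnegative. We may thus bound $R$ below by keeping any convenient event, and no off-diagonal Hessian entries have to be estimated.

### 4.3 Any Stable Point is a Near Shift

**Definition 4.1.** A unit vector $a$ in a subspace $E\subseteq\mathbb R^p$ is *stable in $E$* if, for some $\kappa\in\mathbb R$,
$$
|\langle\nabla F(a)-\kappa a,v\rangle|\le\varepsilon\|v\|\quad\text{for all }v\in E,\tag{4.6}
$$
$$
v^\top\nabla^2F(a)v\le(\kappa+\varepsilon)\|v\|^2\quad\text{for all }v\in E\cap a^\perp.\tag{4.7}
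$$

For a full index $i$, let $P_i$ be the orthogonal projection onto $u_i^\perp$.

**Theorem 4.2 (Stable points).** *Let $a\in\mathcal R$ be stable in a subspace $E$ that contains $u_\ell$ for every $\ell\in T(a)$. Then for some full index $i$ and some sign $\sigma$,*
$$
\|P_ia\|\le r_0:=\tfrac16(\mu+p_0^{-1}),\qquad \|a-\sigma u_i\|\le\sqrt2\,\|P_ia\|\le\tfrac14(\mu+p_0^{-1}).
$$

**Proof.** See Appendix B.1. ∎

**Lemma 4.3 (The subspaces lie in $\mathcal R$).** *If $|\tau|\le k$, every unit vector $a\in\mathcal S_\tau$ lies in $\mathcal R$ and has $T(a)\subseteq\tau$. Moreover, $\Sigma_k^\gamma\cap\mathbb S^{p-1}\subseteq\mathcal R$.*

**Proof.** See Appendix B.2. ∎

**Lemma 4.4 (Finite samples).** *With probability at least $1-1/n$, all $\|a\|\le1$ satisfy*
$$
\|\nabla f(a)-\nabla F(a)\|\le\varepsilon/2,\qquad\|\nabla^2f(a)-\nabla^2F(a)\|\le\varepsilon/2 .
$$

**Proof.** See Appendix C. ∎

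**Proof of Theorem 3.1.** In case 1, take $E=\mathcal S_\tau$, where $\bar a\in\mathcal S_\tau$ and $|\tau|\le k$. In case 2, take $E=\mathbb R^p$. In both cases $\bar a$ is a local maximizer of $f$ on the unit sphere of $E$. The Lagrange conditions are (4.6)–(4.7) with $f$ in place of $F$, with $0$ in place of $\varepsilon$, and with $\kappa=\langle\nabla f(\bar a),\bar a\rangle$. On the event of Lemma 4.4, $\bar a$ is therefore stable in $E$. Lemma 4.3 supplies the other hypotheses of Theorem 4.2, which gives (3.1). ∎

## 5 Provable Algorithm

The results of this section assume the hypotheses and parameters of Theorem 3.2.

### 5.1 Minimization

The starting window $b$ is orthogonal to every truncated shift. Each step keeps these correlations small and increases $f$. The iterates therefore remain in $\mathcal R$, where Theorem 4.2 applies.

**Theorem 5.1.** *With probability at least $1-C/k$, the output $\bar a$ of the minimization stage satisfies (3.1).*

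**Proof.** See Appendix D. ∎

### 5.2 Local Refinement

Near a shift, the Lasso solution is supported inside the true support. The leading error of the least squares step is then parallel to the kernel, and normalization removes it.

**Theorem 5.2.** *With probability at least $1-C/k$, the following holds for every unit vector $\bar a$ satisfying (3.1). After $K_2\ge1$ refinement steps,*
$$
\|(\hat a,\hat x)-\sigma(s_\ell[a_0],s_{-\ell}[x_0])\|\lesssim\sqrt n\,2^{-K_2}.
$$

**Proof.** See Appendix E. ∎

## 6 Discussion

**Noncritical points.** Theorem 4.1 of [KZLW19] also gives a region-by-region description of the gradient and curvature. We do not reprove that description, and neither main theorem needs it.

**Limits of the argument.** We have not improved the sparsity–coherence tradeoff or optimized the constants. The formula $F=\theta^{-1}\mathbb E\psi(V)$ uses both the Gaussian amplitudes and the separability of the minimization over $x$. It does not apply to the bilinear Lasso, in which $\|a*x\|^2$ replaces $\|x\|^2$.

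## Appendix A. Bounds for the threshold and the weights

**Lemma A.1 (The function $q$).** *For a numerical constant $c_0>0$,*
$$
q(t)\le\frac2{p_0}+e^{-\lambda^2/(8t)}\ \ (t>0),\qquad q(3/4)\ge0.6,\qquad q'(t)\ge c_0\lambda t^{-3/2}\ \ (t\ge\lambda^2/100).
$$

**Proof.** We use (4.3). At $z=\lambda/2$ we have $x/\sqrt{x^2+\delta^2}\le1/2$, so $x^2\le\delta^2/3$. At $z=2\lambda$ we have $x\ge\lambda$. Therefore
$$
\mathbb P[\xi\le\lambda/2]\le(4/3)^{3/2}\delta/\lambda\le2/p_0,\qquad \mathbb P[\xi>2\lambda]\le\delta^2/\lambda^2\le1/p_0 .\tag{A.1}
$$
The first claim follows from $\mathbb P[|g|\ge s]\le e^{-s^2/2}$. Since $\lambda\le1/5$, we have $q(3/4)\ge(1-p_0^{-1})\mathbb P[|g|\ge0.47]\ge0.6$.

Finally, $q'(t)=t^{-3/2}\,\mathbb E[\xi\,\phi(\xi/\sqrt t)]$, where $\phi$ is the standard normal density. Keeping the event $\lambda/2<\xi\le2\lambda$ gives the last claim with $c_0=\phi(20)/4$. ∎

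**Lemma A.2 (Weights).** *Let $a$ be a unit vector, $T=T(a)$ and $m=\max\{|T|,1\}\le K$.*

- *(a) If $\ell\notin T$, then $w_\ell\le21\theta m$.*
- *(b) If $|\beta_\ell|\le\lambda/10$, then $w_\ell\le0.01$. If $\beta_\ell^2\ge3/4$, then $w_\ell\ge0.6$.*
- *(c) $\sum_\ell w_\ell|\beta_\ell|\le2K$.*
- *(d) If $T=\{i\}$ and $i$ is full, then $\|P_i\nabla F(a)\|\le0.01(\mu+\|P_ia\|)$.*

**Proof.** By (4.1), (4.2) and the bound $e^s\le1+2s$ on $[0,1]$,
$$
\mathbb E\exp\Big(\eta^{-2}\sum_{j\notin T}\omega_j\beta_j^2\Big)\le\exp(2\theta\Lambda/\eta^2)\le2 .
$$
So the sum in the exponent exceeds $L\eta^2$ with probability at most $2/p_0$. Also, $\omega$ vanishes on $T$ except with probability $\theta m$. Since $w_\ell=\mathbb E\,q(\beta_\ell^2+\sum_{j\ne\ell}\omega_j\beta_j^2)$,
$$
q(\beta_\ell^2)\le w_\ell\le q(\beta_\ell^2+L\eta^2)+\theta m+2/p_0 .
$$

(a) Here $\beta_\ell^2+L\eta^2\le\lambda^2/(8L)$. Lemma A.1 gives $w_\ell\le\theta m+5/p_0\le21\theta m$.

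(b) In the first case $\beta_\ell^2+L\eta^2\le\lambda^2/64$, so $w_\ell\le e^{-8}+\theta K+4/p_0\le0.01$. In the second case $w_\ell\ge q(3/4)$.

(c) The indices in $T$ contribute at most $K$. By (a), the others contribute at most $21\theta K\sqrt{N\Lambda}\le K$.

(d) For $\ell\ne i$ we have $|\beta_\ell|\le\mu+|\langle P_ia,u_\ell\rangle|$. By (a) and (4.1),
$$
\|P_i\nabla F(a)\|\le\Big\|\sum_{\ell\ne i}w_\ell\beta_\ell u_\ell\Big\|\le21\theta\sqrt\Lambda\,\big(\mu\sqrt N+\sqrt\Lambda\,\|P_ia\|\big).
$$
Now apply (4.2). ∎

## Appendix B. Analysis of geometry

### B.1 Proof of Theorem 4.2

Write $T=T(a)$ and $\varepsilon_1=2\mu K+\varepsilon$. By (4.2), $\varepsilon_1\ll\eta<\lambda/10$.

**1. (Large correlations have nearly equal weights.)** Let $i\in T$. Put $v=u_i$ in (4.6). By (4.4) and Lemma A.2(c),
$$
|\kappa-w_i|\,|\beta_i|\le\varepsilon+\mu\sum_{\ell\neq i}w_\ell|\beta_\ell|\le\varepsilon_1 .\tag{B.1}
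$$

**2. (No correlation has intermediate size.)** Suppose that $\lambda/10\le|\beta_i|\le\sqrt{3/4}$. Then $i\in T$. Consider the direction toward this shift,
$$
v=u_i-\beta_ia\in E\cap a^\perp,\qquad\|v\|\le1 .
$$
Using $u_i^\top Au_i\ge w_i$ and (4.6),
$$
v^\top(A-\kappa I)v=u_i^\top(A-\kappa I)u_i-\beta_i\langle Aa-\kappa a,\,u_i+v\rangle\ge w_i-\kappa-2\varepsilon .
$$
Together with (4.4), (4.7) and (B.1), this gives
$$
R(v)\le\kappa-w_i+3\varepsilon\le4\varepsilon_1/|\beta_i| .\tag{B.2}
$$

For a lower bound, put $\zeta_\ell=\langle v,u_\ell\rangle$, so that $\zeta_i=1-\beta_i^2\ge1/4$. The sum $\sum_{\ell\ne i}\omega_\ell(\beta_\ell^2+\zeta_\ell^2)$ has mean at most $2\theta\Lambda\le\beta_i^2/8$. By Markov's inequality and independence, with probability at least $\theta/2$ this sum is at most $\beta_i^2/4$ and $\omega_i=1$. On that event,
$$
\beta_i^2\le V\le2\beta_i^2,\qquad\Big|\sum_\ell\omega_\ell\beta_\ell\zeta_\ell\Big|\ge\frac{|\beta_i|}4-\frac{\beta_i^2}8\ge\frac{|\beta_i|}8 .
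$$
By (4.5) and Lemma A.1,
$$
R(v)\ge c_0\lambda(2\beta_i^2)^{-3/2}\cdot\frac{\beta_i^2}{64}\ge\frac{c_0\lambda}{200|\beta_i|}.
$$
This contradicts (B.2), because $\varepsilon_1\ll\lambda$.

**3. (Exactly one correlation is large.)** Since $a\in\mathcal R$, step 2 gives a full index $i$ with $\beta_i^2>3/4$. By Lemma A.2(b) and (B.1), $\kappa\ge1/2$.

Suppose $j\in T\setminus\{i\}$. By (4.1), $\beta_j^2\le1+2\mu-\beta_i^2<3/4$. Step 2 then gives $|\beta_j|<\lambda/10$, so $w_j\le0.01$. Now (B.1) gives $|\beta_j|\le3\varepsilon_1<\eta$, which contradicts $j\in T$. Hence $T=\{i\}$.

**4. (Distance to the shift.)** Put $v=P_ia\in E$ in (4.6). By Lemma A.2(d),
$$
\tfrac12\|P_ia\|\le\kappa\|P_ia\|\le\varepsilon+0.01(\mu+\|P_ia\|).
$$
Thus $\|P_ia\|\le r_0$. For $\sigma=\operatorname{sign}\beta_i$, we have $\|a-\sigma u_i\|^2=2(1-|\beta_i|)\le2\|P_ia\|^2$. ∎

### B.2 Proof of Lemma 4.3

**1. (On a subspace.)** Let $a=\sum_{\ell\in\tau}\alpha_\ell u_\ell$, of any norm. Since $\|a\|^2\ge(1-\mu k)\|\alpha\|^2$, we have $\|\alpha\|_1\le\sqrt{2k}\,\|a\|$. Also $\|a\|^2=\sum_{\ell\in\tau}\alpha_\ell\langle a,u_\ell\rangle$. Therefore
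$$
\max_{\ell\in\tau}|\langle a,u_\ell\rangle|\ge\frac{\|a\|}{\sqrt{2k}}\ge3\lambda\|a\|,\qquad\max_{\ell\notin\tau}|\langle a,u_\ell\rangle|\le\mu\sqrt{2k}\,\|a\|\le\frac\eta3\|a\| .\tag{B.3}
$$
This proves the first claim.

**2. (Near a subspace.)** We use M. Riesz's theorem [Zyg02, Chapter VII] in this form: restricting the coefficients of a trigonometric polynomial to an interval increases its $L^4$ norm by at most a numerical factor. With Parseval's identity and Cauchy–Schwarz, it gives, for every $\ell$,
$$
\sum_j\langle u_\ell,u_j\rangle^2=\int_0^1|\hat u_\ell|^2|\hat a_0|^2\lesssim\int_0^1|\hat a_0|^4=\sum_j\langle a_0,s_j[a_0]\rangle^2\le1+2p_0\mu^2 .
$$
Write a unit vector $a\in\Sigma_k^\gamma$ as $a'+a''$, where $a'\in\mathcal S_\tau$ and $a''$ has coefficients of norm at most $\gamma$. Then $\|a''\|\le\sqrt\Lambda\gamma\le1/2$. Since $\mu k\le1$,
$$
|\langle a'',u_\ell\rangle|\lesssim(1+\mu\sqrt{p_0})\gamma\le\frac{k^{-1/2}+\sqrt\mu}{L^2}\lesssim\frac\eta L .
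$$
So all correlations of $a''$ are at most $\eta/2$. Applying (B.3) to $a'$, whose norm lies in $[1/2,3/2]$, shows that $a\in\mathcal R$. ∎

## Appendix C. Finite sample approximation

We use the Vapnik–Chervonenkis inequality [DGL96, Theorem 12.5]. Suppose a class of sets cuts out at most $S$ subsets of any $m$ points. Then the empirical measure of $m$ i.i.d. samples is within $\Delta$ of their law, uniformly on the class, except with probability $8Se^{-m\Delta^2/32}$. For half-spaces in $\mathbb R^p$ one may take $S=(m+1)^{p+1}$ [DGL96, Chapter 13].

**Proof of Lemma 4.4.** Let $Q_n$ be the empirical measure of the $n$ windows $Y_j$, and let $Q$ be their common law.

**1. (Uniform convergence on sets.)** Consider all sets
$$
\{z:|\langle a,z\rangle|\ge s,\ \langle v,z\rangle^2\ge t\},\qquad a,v\in\mathbb R^p,\quad s,t\ge0 .
$$
Each is the same Boolean combination of four half-spaces. With $m=\lfloor n/N\rfloor$, we may thus take $S=n^{12p_0}$.

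For each $j$, the windows $Y_j,Y_{j+N},\dots,Y_{j+(m-1)N}$ depend on disjoint entries of $x_0$, so they are independent. The measure $Q_n$ is the average over $j$ of their empirical measures. By a union bound over $j$, except with probability $1/(2n)$ we have $|Q_n-Q|\le\Delta$ on all these sets, with $\Delta\lesssim p_0\sqrt{\log n/n}$.

**2. (Size of a window.)** For an index set $U$, put $Z_U=\sum_{j\in U}\omega_j(1+g_j^2)$. Since $\mathbb Ee^{(1+g^2)/4}=\sqrt2e^{1/4}<2$,
$$
\mathbb E\,e^{Z_U/4}\le e^{\theta|U|}.\tag{C.1}
$$
Let $Z$ be this sum over the $N$ indices that enter $Y_0$. By Jensen's inequality, $\mathbb Ee^{Z/(4k)}\le e$. By (4.1) and $\mu k\le1$, we have $\|Y_0\|^2\le Z+\mu Z^2\le k(1+Z/k)^2$. Hence
$$
\mathbb P[\|Y_0\|^2\ge t]\le4e^{-\sqrt{t/k}/4}.
$$
Set $M=144k\log^2n$. Except with probability $1/(2n)$, every window satisfies $\|Y_j\|^2<M$.

**3. (Integration.)** For a unit vector $v$, the threshold representation of $h''$ gives
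$$
\theta\,v^\top\nabla^2f(a)v=\mathbb E_\xi\int_0^\infty Q_n\{z:|\langle a,z\rangle|\ge\xi,\ \langle v,z\rangle^2\ge t\}\,dt .
$$
The same formula holds for $F$ and $Q$. Split the integral at $M$, and recall that $k/\theta=4p_0$. For all $a$,
$$
\|\nabla^2f(a)-\nabla^2F(a)\|\le\frac1\theta\Big(M\Delta+\int_M^\infty4e^{-\sqrt{t/k}/4}dt\Big)\lesssim p_0^2\sqrt{\frac{\log^5n}n}.
$$
This is at most $\varepsilon/2$ when $C_0$ is large. Since $\nabla f(0)=\nabla F(0)=0$, integrating from $0$ to $a$ gives the gradient bound. ∎

This completes the proof of Theorem 3.1.

## Appendix D. Analysis of algorithm: minimization

**Proof of Theorem 5.1.** We work on the event of Lemma 4.4 and the event $\|y\|^2\le n$. By Markov's inequality, the latter fails with probability at most $\theta\le1/k$.

All pairs $u_i,u_j$ with $i\ne j$ now satisfy $|\langle u_i,u_j\rangle|\le\mu$. Indeed, two shifts truncated at the same end of $W$ are restrictions to a common window of length $p_0$. Shifts truncated at opposite ends have disjoint supports.

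Put $\kappa=\langle\nabla f(a),a\rangle$ and
$$
\mathcal R_1=\{a\in\mathbb S^{p-1}:f(a)-f(0)\ge0.04,\ \ |\beta_\ell|\le\eta\text{ for all truncated }\ell\}.
$$

**1. (An invariant region.)** Let $a\in\mathcal R_1$. By convexity of $f$, (4.1) and Lemma A.2(a),
$$
0.04\le\kappa\le\sum_\ell w_\ell\beta_\ell^2+\varepsilon\le(1+\mu K)\max_\ell w_\ell+21\theta K\Lambda+\varepsilon\le\max_\ell w_\ell+0.01 .
$$
So $\kappa\le2$, and Lemma A.2(b) shows that $a\in\mathcal R$. For truncated $\ell$, Lemma A.2(a),(c) and (4.2) give
$$
|\langle\nabla f(a),u_\ell\rangle|\le21\theta K\eta+2\mu K+\varepsilon\le\kappa\eta/2 .\tag{D.1}
$$
The power step $a\mapsto P_{\mathbb S}\nabla f(a)$ does not decrease the convex function $f$. Since $\|\nabla f(a)\|\ge\kappa$, it maps $\mathcal R_1$ into itself by (D.1).

For a curvilinear step, put $\bar t=n\theta t\le0.1$, and note that $t^2\le\bar t\varepsilon/2$. The step normalizes the vector
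$$
a-t\mathsf g-t^2\mathsf v=(1-\bar t\kappa)a+\bar t\,\nabla f(a)-t^2\mathsf v,\tag{D.2}
$$
whose norm is at least $1$. Its truncated correlations are at most $(1-\bar t\kappa)\eta+\bar t\kappa\eta/2+\bar t\varepsilon/2\le\eta$. The step does not decrease $f$, so it also preserves $\mathcal R_1$.

**2. (Initialization.)** We show that $a=P_{\mathbb S}b\in\mathcal R_1$. Its truncated correlations are zero. Let $x=(x_{0\ell})_{|\ell|<p_0}$ and $\tau=\operatorname{supp}x$, so that $b=\sum_\ell x_\ell\tilde u_\ell$.

Both $|\tau|$ and $\|x\|^2$ have mean at most $k/2$. Since $\sum_\ell\|\tilde u_\ell\|^2=p_0$, the sum $\sum_\ell x_\ell^2\|\tilde u_\ell\|^2$ has mean $k/4$. All three variances are at most $2k$. By Chebyshev's inequality and $\mu k\ll1$, with probability $1-O(1/k)$,
$$
|\tau|\le k,\qquad\|x\|^2\le0.502k,\qquad\|b\|^2\ge\sum_\ell x_\ell^2\|\tilde u_\ell\|^2-\mu\|x\|_1^2\ge0.248k .
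$$
As $\|b\|=\sum_{\ell\in\tau}x_\ell\beta_\ell$, we obtain $\|\beta_\tau\|\ge\|b\|/\|x\|\ge0.7$.

The convex function $\psi-\psi(0)$ is superadditive, and $h(z)-h(0)=\frac12\mathbb E(|z|-\xi)_+^2$. By (A.1) and the triangle inequality in $L^2$,
$$
F(a)-F(0)\ge\frac12\sum_{\ell\in\tau}\mathbb E(|\beta_\ell g|-\xi)_+^2\ge\frac{1-p_0^{-1}}2\big(0.7-2\lambda\sqrt k\big)^2\ge0.044 .
$$
Lemma 4.4 now gives $f(a)-f(0)\ge0.04$.

**3. (Reaching a stable point.)** We have $|h'''|\lesssim\lambda/\delta^2\le n$. Hence the first three derivatives of $z\mapsto\varphi_\rho(P_{\mathbb S}[a+z])$ on $a^\perp$ are bounded by some $B=n^{O(1)}$, and we take $B\ge3n$. Its gradient and Hessian at $0$ are $\mathsf g$ and $\mathsf H$.

Since $\langle\mathsf g,\mathsf v\rangle\ge0$ and $\mathsf g^\top\mathsf H\mathsf v\le0$, Taylor's theorem shows that a step of size $t$ lowers $\varphi_\rho$ by at least
$$
t\|\mathsf g\|^2(1-Bt-B^2t^2)+t^4\|\mathsf v\|^2(\eta_v/2-Bt^2).
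$$
As $\eta_v\ge1$, every $t\le1/(4B)$ is acceptable. So each step with $\|\mathsf g\|>\eta_v$ or $\mathsf v\ne0$ lowers $\varphi_\rho$ by at least $n^{-O(1)}$. The objective varies by at most $\pi B$ over the sphere.

Within $n^{O(1)}$ steps, some iterate therefore has $\|\mathsf g\|\le\eta_v$ and $\lambda_{\min}(\mathsf H)\ge-\eta_v$. Since $\eta_v=n\theta\varepsilon/2$, this iterate is stable in $\mathbb R^p$. Theorem 4.2 gives $\|P_ia\|\le r_0$ for a full index $i$.

**4. (Remaining near the shift.)** If $\|P_ia\|\le r_0$, then $|\beta_\ell|\le\mu+r_0\le\eta$ for $\ell\ne i$. So $T(a)=\{i\}$ and $\kappa\ge w_i\beta_i^2-\varepsilon\ge1/2$. By (D.2) and Lemma A.2(d), the next iterate satisfies
$$
\|P_ia^+\|\le(1-\bar t/2)r_0+\bar t\,\big(0.01(\mu+r_0)+\varepsilon\big)\le r_0 .
$$
Thus (3.1) holds for all later iterates. ∎

## Appendix E. Analysis of algorithm: local refinement

**Proof of Theorem 5.2.** With $\sigma,\ell$ from (3.1), write $a_*=\sigma s_\ell[a_0]$, $x=\sigma s_{-\ell}[x_0]$ and $I=\operatorname{supp}x$. Put $D=p\theta+\log n$ and $\tilde\mu=\mu+1/p$. By (4.2) and the assumption on $\log n$, we have $\tilde\mu D^2\ll1$. Consequently
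$$
\lambda_0=10D\tilde\mu\ll1/D,\qquad\theta\Lambda D\le2\tilde\mu D^2\ll1 .
$$

**1. (Properties of $x$.)** The following properties are invariant under signed shifts. They hold together with probability $1-O(p^5/n)\ge1-O(1/k)$.

- (i) Every cyclic interval $U$ of length $2p$ has $\sum_{j\in I\cap U}(1+x_j^2)\le8D$. In particular, $\|x_U\|_1\le4D$.
- (ii) We have $n\theta/2\le\|x\|^2\le2n\theta$. At most $2n\theta/D$ indices $j\in I$ have $|x_j|\le1/D$.
- (iii) For $0<|r|<p$, we have $|\langle x,s_r[x]\rangle|\le n\theta/p^2$ and $\sum_{j:\,j,j+r\in I}(1+|x_j|)\le3n\theta^2$.

Property (i) follows from (C.1) and a union bound. The others follow from Chebyshev's inequality, since the variances are $O(n\theta)$ in (ii) and $O(n\theta^2)$ in (iii). By (ii), (iii) and Gershgorin's theorem, $\|v*x\|^2\le3n\theta\|v\|^2$ for all $v\in\mathbb R^p$.

**2. (The induction.)** We claim that at the start of step $m$,
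$$
\|a-a_*\|\le\frac{\lambda_m}{8\sqrt D},\qquad\{j:|x_j|>1/D\}\subseteq J\subseteq I .\tag{E.1}
$$
For $m=0$, the first bound holds because $\|\bar a-a_*\|\le\frac34\tilde\mu$. By (i), $\langle s_j[\bar a],y\rangle$ differs from $\langle\bar a,a_*\rangle x_j$ by at most $\frac74\tilde\mu\cdot4D<\lambda_0$. Since $\lambda_0\ll1/D$, both inclusions hold. Now assume (E.1) at step $m$.

**3. (The Lasso step.)** Put $v=a_*-a$, $G_{jl}=\langle s_j[a],s_l[a]\rangle$ and $z_j=\langle s_j[a],v*x\rangle$. Off the diagonal, $|G_{jl}|\le\mu+2\|v\|\le4\sqrt D\tilde\mu$. Moreover, $G_{jl}=0$ unless $|j-l|<p$ cyclically. By (i),
$$
\sum_{l\in I\setminus\{j\}}|G_{jl}|\le32D^{3/2}\tilde\mu\le0.1\quad\text{for every }j.
$$
It follows that $\|z_I\|\le\sqrt{1.1}\,\|v*x\|\lesssim\sqrt{n\theta}\,\|v\|$, and that
$$
|z_j|=\Big|\Big\langle\sum_{|l-j|<p}x_ls_{j-l}[a],\,v\Big\rangle\Big|\le\sqrt{1.1\cdot8D}\,\|v\|\le\lambda_m/2 .
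$$

Let $x+d$ minimize the Lasso objective among vectors supported on $I$. The gradient of the quadratic term there is $Gd-z$. Thus $G_{II}d_I=z_I-\lambda_m\nu$, where $\|\nu\|_\infty\le1$ and $\nu$ is supported on $I\setminus J$. By (ii), $|I\setminus J|\le2n\theta/D$. Hence
$$
\|d\|_\infty\le2\lambda_m,\qquad\|d\|\lesssim\lambda_m\sqrt{n\theta/D}.\tag{E.2}
$$
For $j\notin I$, we have $|(Gd-z)_j|\le0.7\lambda_m<\lambda_m$. This strict inequality and $G_{II}\succ0$ make $x+d$ the unique solution $x^+$ of the unrestricted problem. Since $2\lambda_m<1/D$, its support satisfies the inclusions in (E.1).

**4. (The least squares step.)** Let $X$ be the map $a'\mapsto a'*x^+$. By (ii) and (E.2), $\|x^+\|^2\ge n\theta/4$. By (iii) and (E.2), the off-diagonal entries of $X^\top X$ are $O(n\theta/p^2+\lambda_mn\theta^2)$. Therefore
$$
X^\top X=\|x^+\|^2(\mathrm{Id}+\Delta),\qquad\|\Delta\|\lesssim1/p+\lambda_mp\theta\ll1 .
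$$
Since $y=Xa_*-a_**d$, the least squares solution is
$$
\tilde a=a_*-(X^\top X)^{-1}\sum_{|r|<p}\chi_r\,s_r[a_*]\big|_W,\qquad\chi_r=\sum_jx_j^+d_{j+r}.
$$
Both $x^+$ and $d$ are supported on $I$, and $|x_j^+|\le1+|x_j|$. Cauchy–Schwarz, (iii) and (i) give
$$
\sum_{0<|r|<p}\chi_r^2\le3n\theta^2\sum_{0<|r|<p}\sum_j|x_j^+|d_{j+r}^2\le36n\theta^2D\|d\|^2 .
$$
Put $\alpha=\chi_0/\|x^+\|^2$. Then $|\alpha|\le\|d\|/\|x^+\|\lesssim\lambda_m/\sqrt D$, and in particular $|\alpha|\le1/2$. By (4.1) and (E.2),
$$
\|\tilde a-(1-\alpha)a_*\|\lesssim\big(\|\Delta\|+\sqrt{\theta\Lambda D}\big)\frac{\lambda_m}{\sqrt D}\ll\frac{\lambda_m}{\sqrt D}.
$$
The distance $\|P_{\mathbb S}\tilde a-a_*\|$ is at most four times the left side, and hence at most $\lambda_{m+1}/(8\sqrt D)$. This closes the induction. The theorem follows from (E.1) and (E.2). ∎
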